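# Risk-Sensitive Planning with Hidden States and Hidden Rewards: A Tight Quasipolynomial Bound

Claude

*Autonomous unpublished manuscript*

## Summary

When rewards depend on a hidden state, an agent does not know how much it has earned, and even a very informative sensor does not remove this uncertainty. We show that such a sensor nevertheless permits risk-sensitive planning in quasipolynomial time, and we determine the exponent under the Exponential Time Hypothesis (ETH).

## Contribution(s)

1. We reduce an observable POMDP with hidden rewards to a fully observed MDP that approximates the return distribution of every policy. For binary rewards this takes time $n^{O(\log^2 n)}$.
   **Context:** The quasipolynomial planners of Golowich et al. (2022a) and Dobson et al. (2026) optimize the mean.

2. We bound the covering number of the joint posteriors of state and accumulated reward that the reduction has to track.
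   **Context:** Diakonikolas et al. (2016) covered sums of independent integer variables. Our summands are dependent and are coupled to a large hidden state.

3. Under ETH, the exponent $\log^2 n$ is optimal for conditional value-at-risk.
   **Context:** The optimal exponent for the mean is $\log n$ (Golowich et al., 2022a).

## Abstract

We study planning for objectives that depend on the whole return distribution in Partially Observable Markov Decision Processes (POMDPs) whose rewards are not observed. We assume the standard observability condition on the sensor and nothing about the transitions. Let $n$ bound the model size, the horizon and the inverse accuracy $1/\varepsilon$. For binary rewards we construct, in time $n^{O(\log^2 n)}$, a fully observed model that reproduces the return distribution of every policy to within $\varepsilon$ in total variation. This gives near-optimal controllers for conditional value-at-risk (CVaR), bounded utilities and chance constraints. For real rewards, with or without discounting, we obtain a quasipolynomial-time approximation scheme in the Wasserstein distance. We also prove that under ETH, CVaR planning with binary rewards has no $n^{o(\log^2 n)}$ algorithm in these models. Under ETH, risk therefore costs exactly one more logarithm in the exponent than the mean. Without observability, a single hidden bit makes the problem NP-hard.

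## 1 Introduction

Distributional Reinforcement Learning supplies the return distributions that risk-sensitive control needs when the state is visible (Bellemare et al., 2023). Preuett et al. (2026) carried the distributional backup to POMDPs by replacing $\alpha$-vectors with $\psi$-vectors, which hold one return distribution per state. Their planner still selects plans by their means. They leave open the problem that motivates the construction, namely risk-sensitive planning under partial observability.

The difficulty is that the accumulated reward is itself hidden. A clinician may know a patient's present condition well and still be unsure how many hours the patient has spent in an unsafe one. A risk-sensitive agent must in general track the joint posterior of the state and the accumulated reward (Bäuerle and Rieder, 2017). Good sensors make errors about the state fade, but errors about the total persist. Adding the total to the state destroys the assumptions behind the known quasipolynomial planners.

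We resolve this difficulty for observable POMDPs. There are three results.

- **A reduction to full observability.** One fully observed model approximates the return distributions of all policies at once (Theorem 1). To our knowledge, this gives the first subexponential guarantee for CVaR of a hidden return in these models.
- **Finite representation via $\phi$-vectors.** The joint posterior depends on the entire history, but polylogarithmically many bits describe it to inverse-polynomial accuracy on a bounded band of frequencies (Theorem 2).
- **Matching hardness.** Under ETH, our running time for binary rewards is optimal up to the constant in the exponent. Fine reward scales make the problem NP-hard, and so does the weaker sensor condition that suffices for the mean (Theorem 3).

## 2 Setting

A finite POMDP is a tuple $\mathcal P=\langle\mathcal S,\mathcal A,\mathcal O,T,\Omega,b_0,\mathcal R,H\rangle$ with rational data. It starts from $s_0\sim b_0$. At time $t<H$ the agent plays $a_t$ and earns $\mathcal R_t(s_t,a_t)\in[0,1]$. The state moves to $s_{t+1}\sim T(s_t,a_t,\cdot)$, and the agent sees $o_{t+1}\sim\Omega(\cdot\mid s_{t+1})$. It does not see the reward.

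A policy $\pi$ maps action–observation histories to distributions over actions. We write $\eta^\pi$ for the law of the return $G=\sum_{t<H}\mathcal R_t(s_t,a_t)$, and $w_1$ for the 1-Wasserstein distance. Our main example of a risk measure is

$$\mathrm{CVaR}_\alpha(G)=\max_z\big\{z-\alpha^{-1}\mathbb E(z-G)_+\big\},\tag{1}$$

where any $\alpha$-quantile attains the maximum (Rockafellar and Uryasev, 2000).

Errors $\varepsilon\in(0,1)$ are additive and are not scaled by $H$. Throughout, $n\ge2$ bounds the input length, $H$ and $1/\varepsilon$. It also bounds $k$, $1/\alpha$ and $1/(1-\gamma)$ when these parameters occur.

### 2.1 Point-Based Planning and Observability

Point-based methods plan on a finite set of beliefs (Pineau et al., 2003). Hsu et al. (2007) bounded the cost of approximate planning by a covering number of the reachable beliefs. A condition on the sensor alone also gives tractability. The POMDP is *$\omega$-observable* (Even-Dar et al., 2007) if all beliefs $b,b'$ satisfy

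$$\Big\|\sum_s\big(b(s)-b'(s)\big)\,\Omega(\cdot\mid s)\Big\|_1\ge\omega\|b-b'\|_1 .$$

A *word* $w$ is a sequence of $L$ action–observation pairs. Let $M_w(x,y)$ be the probability of seeing the observations of $w$ and ending in $y$, when the actions of $w$ are played from $x$. Define

$$\ell_w(x)=\sum_yM_w(x,y),\qquad b_w(y)=\frac{\sum_xM_w(x,y)}{\sum_x\ell_w(x)} .$$

Thus $b_w$ is the belief obtained from the uniform prior. We discard words with $\ell_w\equiv0$, and we define $\ell_u$ in the same way for shorter sequences $u$.

For an $L$-step policy $\sigma$, let $\sigma(w)$ be the product of its action probabilities along $w$. We call $\mathcal P$ *$(L,\delta)$-forgetting* if, for all $x$ and $\sigma$,

$$\sum_w\sigma(w)\sum_y\big|M_w(x,y)-\ell_w(x)b_w(y)\big|\le\delta .\tag{2}$$

The left side is the expected $\ell_1$ distance between the filter started at the true state $x$ and the filter started from the uniform prior.

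**Fact 1** (Golowich et al., 2022a; restated in Golowich et al., 2022b, Theorem 6.2). *There is an absolute constant $C$ such that, for $0<\delta\le1/2$, every $\omega$-observable POMDP is $(L,\delta)$-forgetting whenever $L\ge C\omega^{-4}\log(|\mathcal S|/\delta)$.*

For fixed $\omega$, Golowich et al. (2022a) deduce that the mean can be optimized in time $n^{O(\log n)}$, which is optimal under ETH. Hidden rewards cause no trouble for the mean, since each can be replaced by its conditional expectation.

Dobson et al. (2026) obtain the same bound under the weaker condition of *$\rho$-decodability*. This asks for a randomized decoder that recovers each state from its observation with probability at least $\rho$.

### 2.2 Risk-Sensitive Planning

Bäuerle and Rieder (2017) give a dynamic program on joint laws of state and accumulated cost. Afsardeir et al. (2018) make it finite-dimensional for utilities that are sums of exponentials, with a dimension proportional to $|\mathcal S|$. Hou et al. (2016) give a search algorithm for threshold probabilities, with and without cost observations. Pariente and Indelman (2026a,b) treat iterated CVaR and the evaluation of a given policy. None of these gives a subexponential planning bound for our setting. In unrestricted POMDPs, broad classes of risk measures are PSPACE-hard to optimize (Latha et al., 2026).

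## 3 Return Distributions Under Observability

### 3.1 Reduction to a Fully Observed Model

A *return model* for $\mathcal P$ is a finite, layered, $H$-step MDP with one initial node. At each node, an action produces a random observation, and the node, action and observation determine the next node. Each final node carries a distribution from which the return is drawn. Every history that is possible in $\mathcal P$ must be possible in the model.

The current node is a function of the history, so the model is fully observed. Its Markov policies are finite-state controllers for $\mathcal P$. Any policy $\pi$ can be run in the model, and we write $\widehat\eta^\pi$ for the resulting return distribution.

**Theorem 1.** *Given an $\omega$-observable POMDP and $\varepsilon$, a deterministic algorithm constructs a return model with the following guarantees.*

*(a) If the rewards lie in $\{0,1/k,\dots,1\}$, then $d_{\rm TV}(\eta^\pi,\widehat\eta^\pi)\le\varepsilon$ for every $\pi$. The running time is $\exp\big(O(k\,\omega^{-4}\log^3n)\big)$.*

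*(b) For arbitrary rewards in $[0,1]$, $w_1(\eta^\pi,\widehat\eta^\pi)\le\varepsilon$ for every $\pi$. The running time is $\exp\big(O(\varepsilon^{-1}\omega^{-4}\log^3n)\big)$.*

*There is an absolute constant $c$ such that both statements hold for every $(L,n^{-c})$-forgetting POMDP, with $L\log^2n$ in place of $\omega^{-4}\log^3n$.*

*See Appendix A.1 for proof.*

The model does not depend on the objective, so any planner for fully observed MDPs can be applied to it.

**Corollary 1.** *In case (a), each of the following can be computed within the same time bound:*

- *an $\varepsilon$-optimal controller for $\mathrm{CVaR}_\alpha$;*
- *an $\varepsilon$-optimal controller for $\mathbb E\,u(G)$, for any tabulated $u$ with values in $[0,1]$;*
- *given a feasible list of constraints $\mathbb E\,u_i(G)\ge c_i$ of the same kind, a randomized controller that violates each by at most $\varepsilon$ and falls at most $\varepsilon$ short of the constrained optimum of $\mathbb E\,u(G)$.*

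*For arbitrary rewards in $[0,1]$, an $\varepsilon$-optimal controller for $\mathrm{CVaR}_\alpha$ can be computed in time $\exp\big(O((\alpha\varepsilon)^{-1}\omega^{-4}\log^3n)\big)$. This also holds for the discounted return $\sum_{t\ge0}\gamma^t\mathcal R(s_t,a_t)$.*

*See Appendix A.2 for proof.*

Indicator functions $u$ give threshold probabilities and chance constraints.

### 3.2 $\phi$-vectors

Pad the horizon with zero rewards so that $H=mL$, and cut it into $m$ blocks. Let $Q_j(\cdot\mid x,w,y)$ be the law of the reward earned in block $j$, given that the block starts in $x$, produces $w$ and ends in $y$. This law does not depend on the policy. If $M_w(x,y)=0$, let it be the point mass at zero.

The *reset process* starts from $X_0\sim b_0$ and generates block $j$ in three steps.

1. Run the true dynamics for $L$ steps from $X_{j-1}$, producing a word $w_j$.
2. Discard the state reached and draw $X_j\sim b_{w_j}$.
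3. Draw the block reward $Y_j\sim Q_j(\cdot\mid X_{j-1},w_j,X_j)$.

Put $G_j=Y_1+\dots+Y_j$. For a history $h=w_1\cdots w_j$, write $b_h=b_{w_j}$, with $b_\emptyset=b_0$. The empty history is *feasible*, and $hw$ is feasible if $h$ is feasible and $\langle b_h,\ell_w\rangle>0$.

The *$\phi$-vector* of a feasible history of $j$ blocks is

$$\phi_h(\theta)=\Big(\mathbb E\big[\mathbf 1\{X_j=y\}\,e^{\mathrm i\theta G_j}\,\big|\,h\big]\Big)_{y\in\mathcal S},$$

with the expectation taken in the reset process. Like a $\psi$-vector, it describes one reward distribution per state. It concerns past rewards, and it is written in the Fourier domain. By Bayes' rule,

$$\phi_{hw}(\theta)_y=\frac{b_w(y)}{\langle b_h,\ell_w\rangle}\sum_x\phi_h(\theta)_x\,\ell_w(x)\,\widehat Q_{j+1}(\theta\mid x,w,y),\tag{3}$$

where $\widehat Q$ denotes the characteristic function of $Q$.

**Theorem 2.** *Let $K\ge1$, $0<\delta\le1/2$ and $\lambda_0=\log(2HK/\delta)$. In any POMDP and for any $j\le m$, the feasible histories of $j$ blocks can be partitioned into at most*

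$$\exp\Big(O\big(L\lambda_0\log(|\mathcal A||\mathcal O|)+KL\lambda_0^2\big)\Big)$$

*classes with the following property. Histories $h,h'$ in the same class end in the same word and satisfy $\|\phi_h(\theta)-\phi_{h'}(\theta)\|_1\le\delta$ for all $|\theta|\le K$.*

*See Appendix A.3 for proof.*

The bound does not involve $|\mathcal S|$, and the proof has two parts. First, $\phi_h$ is negligible outside $O(KL)$ intervals, and on each interval it is nearly determined by $O(\lambda_0)$ values. This extends to dependent summands the Fourier sparsity used by Diakonikolas et al. (2016), whose covers sharpened those of Daskalakis and Papadimitriou (2015).

Second, at each frequency the last $O(\lambda_0)$ words nearly determine $\phi_h(\theta)$ up to one complex scalar. The distant past matters only through these scalars.

## 4 Fourier Point-Based Value Iteration

The algorithm behind Theorem 1 is *Fourier Point-Based Value Iteration (FPBVI)*. It keeps a well-separated set of points, as in Hsu et al. (2007), and measures separation by $\phi$-vectors. Li and Deshpande (2011) used finitely many exponential moments in a related way, to maximize the expected utility of independent sums.

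The parameters are $L$, $\delta$ and a finite set of frequencies $\Theta\subset[-K,K]$. Appendix A.1 gives their values. The rewards lie on a grid with polynomially many points, after rounding if necessary.

### 4.1 The FPBVI Backup

Start from $\mathcal B_0=\{\emptyset\}$, with $\mathcal B_1,\dots,\mathcal B_m$ empty. Perform steps 1 and 2 for $j=1,\dots,m$, and then steps 3 and 4.

1. **Expansion.** For each feasible $hw$ with $h\in\mathcal B_{j-1}$, compute the conditional law of $(X_j,G_j)$ exactly.

2. **Merging.** Take the candidates $hw$ in turn. For each $h'\in\mathcal B_j$ that ends in $w$, compute $\max_{\theta\in\Theta}\|\phi_{hw}(\theta)-\phi_{h'}(\theta)\|_1$ to within $\delta/4$. If some result is at most $3\delta/4$, set $\mathrm{next}(hw)=h'$. Otherwise add $hw$ to $\mathcal B_j$ and set $\mathrm{next}(hw)=hw$.

3. **Model construction.** The nodes are the pairs $(h,u)$, where $h$ is a retained history and $u$ is an incomplete word with $\langle b_h,\ell_u\rangle>0$. Action $a$ produces observation $o$ with probability $\langle b_h,\ell_{uao}\rangle/\langle b_h,\ell_u\rangle$. The next node is $(h,uao)$, or $(\mathrm{next}(huao),\emptyset)$ if the word is complete. The final nodes are $(h,\emptyset)$ with $h\in\mathcal B_m$. Each carries the conditional law of $G_m$ given $h$.

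4. **Backup.** Optimize the chosen objective in this model, for example by backward induction.

The algorithm never constructs the classes of Theorem 2. They serve only to bound $|\mathcal B_j|$.

## 5 Hardness Results

By *CVaR planning* we mean estimating $\max_\pi\mathrm{CVaR}_{1/2}(\eta^\pi)$ to within $\varepsilon$, with $H$, $k$ and $\lceil1/\varepsilon\rceil$ written in unary. We use ETH in the form that 3-SAT on $N$ variables has no $2^{o(N)}$ algorithm (Impagliazzo and Paturi, 2001).

**Theorem 3.**

*(a) Under ETH, CVaR planning in $\frac12$-observable POMDPs with rewards in $\{0,1\}$ has no $n^{o(\log^2n)}$ algorithm.*

*(b) In $\frac12$-observable POMDPs with rewards in $\{0,1/k,\dots,1\}$, CVaR planning is NP-hard. Under ETH it has no $2^{o(k)}\exp(\mathrm{polylog}\,n)$ algorithm.*

*(c) CVaR planning with rewards in $\{0,1\}$ is NP-hard when the state is observed exactly except for one bit, which is never observed.*

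*See Appendix A.4 for proof.*

Part (a) matches Corollary 1. Part (b) shows that the exponential dependence on $k$ is needed. It also shows that the factor $1/\varepsilon$ in Theorem 1(b) cannot be made polylogarithmic, unless NP has quasipolynomial algorithms.

The models in part (c) are $\frac12$-decodable, and their means can be approximately optimized in polynomial time (Burago et al., 1996). So the theorem of Dobson et al. (2026) does not extend to CVaR, again unless NP has quasipolynomial algorithms.

In the reduction, the agent writes a truth assignment into the posterior law of its own return, and a random test then reads part of it. The erasure sensor follows the lower bound of Golowich et al. (2022a). The encoding is an explicit form of the local invertibility behind the cover lower bound of Diakonikolas et al. (2016).

## 6 Conclusion

Observability makes the whole return distribution accessible to planning, even when rewards are hidden. For binary rewards and fixed $\omega\le\frac12$, the complexity of CVaR planning under ETH is $n^{\Theta(\log^2n)}$, compared with $n^{\Theta(\log n)}$ for the mean.

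These are worst-case results for a known model, and we report no experiments. We have not determined the best dependence on $\omega$, or the best power of $1/\varepsilon$ for real rewards. The reduction removes partial observability, but it does not help with objectives that are already hard to optimize in an MDP.

## A Proofs

### A.1 Proof of Theorem 1

We use Theorem 2, whose proof is independent of this one.

Let $\delta=n^{-c}$ for a large absolute constant $c$, and suppose $\mathcal P$ is $(L,\delta)$-forgetting. Under observability, Fact 1 gives $L=O(\omega^{-4}\log n)$. If $L\ge H$, the full history tree with exact posteriors is an exact return model and costs $n^{O(L)}$. Otherwise padding at most doubles $H$, and we run FPBVI.

**The output is a return model.** Suppose $w_1\cdots w_j$ is possible in $\mathcal P$. Then some states $x_0,\dots,x_j$ satisfy $b_0(x_0)>0$ and $M_{w_i}(x_{i-1},x_i)>0$ for all $i$. Hence $\ell_{w_i}(x_{i-1})>0$ and $b_{w_i}(x_i)>0$, so the history is feasible.

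Merging preserves the last word, and therefore preserves $b_h$. So under every policy, actions and observations have exactly the same law in the model as in the reset process. In particular, feasible histories are possible in the model.

**Error from resetting.** Fix $\pi$. Condition on the earlier blocks and on $X_{j-1}=x$, and let $\sigma$ be the continuation of $\pi$. The pair $(w_j,X_j)$ has law $\sigma(w)M_w(x,y)$ in $\mathcal P$ and law $\sigma(w)\ell_w(x)b_w(y)$ in the reset process. Both processes then draw $Y_j$ from $Q_j$.

Replace the blocks one at a time and apply (2). The laws of the two processes, and hence of their returns, differ by at most $m\delta$ in $\ell_1$.

**Error from merging.** Let $h_j$ be the history after $j$ blocks of the reset process. Set $\bar h_0=\emptyset$ and $\bar h_j=\mathrm{next}(\bar h_{j-1}w_j)$. Fix $\theta\in\Theta$ and omit it from the notation.

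Given $h_{j-1}$, the word $w$ has probability $\sigma(w)\langle b_{h_{j-1}},\ell_w\rangle$. Since $b_{h_{j-1}}=b_{\bar h_{j-1}}$ and $|\widehat Q|\le1$, equation (3) gives

$$\mathbb E\big[\|\phi_{h_j}-\phi_{\bar h_{j-1}w_j}\|_1\,\big|\,h_{j-1}\big]\le\sum_x\big|(\phi_{h_{j-1}}-\phi_{\bar h_{j-1}})_x\big|\sum_w\sigma(w)\ell_w(x)=\|\phi_{h_{j-1}}-\phi_{\bar h_{j-1}}\|_1 .$$

Each merge adds at most $\delta$, so $\mathbb E\|\phi_{h_m}-\phi_{\bar h_m}\|_1\le m\delta$. Sum the coordinates and add the resetting error. For every $\pi$ and every $\theta\in\Theta$,

$$\Big|\int e^{\mathrm i\theta g}\,(\eta^\pi-\widehat\eta^\pi)(dg)\Big|\le2m\delta .\tag{4}$$

**Case (a).** Take $\Theta=\{2\pi kl/(kH+1):0\le l\le kH\}$ and $K=2\pi k$. Both laws are supported on $\{0,1/k,\dots,H\}$. By (4) and discrete Fourier inversion, their masses at each point differ by at most $2m\delta$. Hence $d_{\rm TV}\le(kH+1)m\delta\le\varepsilon$.

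**Case (b).** First round the rewards down to multiples of $1/\lceil4H/\varepsilon\rceil$. This changes each return by at most $\varepsilon/4$. Apply FPBVI to the rounded POMDP.

Let $f$ be 1-Lipschitz on $[0,H]$ with $f(0)=0$, and extend it evenly with period $2H$. By Jackson's theorem (Rivlin, 1969), some trigonometric polynomial with frequencies in $\Theta=\{\pi l/H:|l|\le J\}$ is uniformly within $C_0H/J$ of $f$, where $C_0$ is an absolute constant.

Take $J=\lceil8C_0H/\varepsilon\rceil$, so that $K=O(1/\varepsilon)$. The coefficients of the polynomial have modulus at most $H+1$. By (4), the two expectations of $f$ differ by at most

$$\varepsilon/4+(2J+1)(H+1)\,2m\delta\le3\varepsilon/4 .$$

Kantorovich duality and the rounding error give $w_1\le\varepsilon$.

**Running time.** Two members of $\mathcal B_j$ with the same last word are more than $\delta/2$ apart at some frequency in $\Theta$. Theorem 2, applied with $\delta/2$, gives $|\mathcal B_j|\le\exp(O(KL\log^2n))$. There are $n^{O(L)}$ words.

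Each posterior is a rational table with polynomially many entries. Each block contributes polynomially many bits to a common denominator. So every expansion and every comparison takes polynomial time, and the total is $\exp(O(KL\log^2n))$. ∎

### A.2 Proof of Corollary 1

For utilities, build the model with total variation error $\varepsilon/2$. Every expected utility of every policy then changes by at most $\varepsilon/2$. Backward induction optimizes one utility over all policies. With constraints, lower each $c_i$ by $\varepsilon/2$ and solve the usual linear program over occupation measures. The true constrained optimizer is feasible for this program, which gives the claim.

By (1), the CVaRs of two laws on $[0,H]$ differ by at most $w_1/\alpha$, and $w_1\le H\,d_{\rm TV}$. Build the model with $w_1$ error at most $\alpha\varepsilon/4$. Its returns lie on a grid of polynomial size, and a grid point attains the maximum in (1). Run backward induction for each grid point $z$ and keep the best result.

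For discounted returns, take $\mathcal R_t=\gamma^t\mathcal R$ and truncate at the least $H$ with $\gamma^H/(1-\gamma)\le\alpha\varepsilon/4$. This horizon is polynomial in $n$. ∎

### A.3 Proof of Theorem 2

Choose an integer $\lambda=O(\lambda_0)$ with $\lambda\ge\max\{3,\lambda_0\}$ and $800\lambda e^{-\lambda}\le\delta$. Put $r=3\lambda$. If $j\le r+1$, singleton classes suffice, so assume $j>r+1$.

Fix a feasible $h=w_1\cdots w_j$. In Steps 1–5, all probabilities are conditional on $h$, and $G$ means $G_j$.

**Step 1: the boundary states are independent.** The probability of $X_0=x_0,\dots,X_j=x_j$ is proportional to

$$b_0(x_0)\prod_{i=1}^j\ell_{w_i}(x_{i-1})\,b_{w_i}(x_i).$$

So the $X_i$ are independent. Their laws are $q_0\propto b_0\ell_{w_1}$, then $q_i\propto b_{w_i}\ell_{w_{i+1}}$ for $0<i<j$, and finally $q_j=b_{w_j}$.

Let $Z_i$ consist of $X_i$ and an independent uniform variable used to sample $Y_i$. Then $Z_0,\dots,Z_j$ are independent, and $Y_i\in[0,L]$ is a function of $(Z_{i-1},Z_i)$.

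As in Efron and Stein (1981), let $G^{(i)}$ be the value of $G$ when $Z_i$ is replaced by an independent copy. Put $D_i=G-G^{(i)}$, so that $|D_i|\le2L$. Define

$$v=\sum_{i=0}^{j-2}\mathbb ED_i^2,\qquad f(\theta)=\sum_{i=0}^{j-2}\mathbb E(1-\cos\theta D_i).$$

**Step 2: Fourier decay.** We claim that

$$\|\phi_h(\theta)\|_1\le e^{-f(\theta)/6}.\tag{5}$$

Choose a residue class $I\subset\{0,\dots,j-2\}$ modulo 3 that contributes at least $f(\theta)/3$ to the sum. With $Y_0=0$ and $Z_{-1}$ constant, put

$$\chi_i=\mathbb E\big[e^{\mathrm i\theta(Y_i+Y_{i+1})}\,\big|\,Z_{i-1},Z_{i+1}\big].$$

Given $(Z_l)_{l\notin I}$, the sums $Y_i+Y_{i+1}$ for $i\in I$ are independent, and the other terms of $G$ are fixed. The conditional characteristic function of $G$ therefore has modulus $\prod_{i\in I}|\chi_i|$.

The sets $\{i-1,i+1\}$ for $i\in I$ are disjoint and omit $j$. Thus these $\chi_i$ and $Z_j$ are mutually independent. Also $\mathbb E|\chi_i|^2=\mathbb E\cos\theta D_i$. It follows that

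$$\big|\mathbb E[e^{\mathrm i\theta G}\mid Z_j]\big|\le\prod_{i\in I}\mathbb E|\chi_i|\le\prod_{i\in I}(\mathbb E\cos\theta D_i)^{1/2}\le e^{-f(\theta)/6}.$$

Since $\|\phi_h(\theta)\|_1=\mathbb E\big|\mathbb E[e^{\mathrm i\theta G}\mid X_j]\big|$, this proves (5).

**Step 3: concentration.** The Doob decomposition is $G-\mathbb EG=\sum_{i=0}^jd_i$, where $d_i=\mathbb E[D_i\mid Z_0,\dots,Z_i]$. Each $d_i$ is a centered function of $(Z_{i-1},Z_i)$, with $|d_i|\le2L$ and $\mathbb Ed_i^2\le\mathbb ED_i^2$.

Among the indices $i\le j-2$, the even terms are independent, and so are the odd terms. By Bernstein's inequality, each of these two sums exceeds $\sqrt{2v\lambda}+\frac43L\lambda$ in modulus with probability at most $2e^{-\lambda}$. The last two terms contribute at most $4L$. Hence $|G-\mathbb EG|\le3\sqrt{v\lambda}+4L\lambda$ with probability at least $1-4e^{-\lambda}$.

Define the integers

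$$\mu=\lfloor\mathbb EG\rfloor,\qquad \rho=\min\big\{H,\lfloor3\sqrt{v\lambda}+5L\lambda\rfloor\big\}.$$

Then

$$\mathbb P(|G-\mu|>\rho)\le4e^{-\lambda}.\tag{6}$$

**Step 4: the significant frequencies lie in few intervals.** Let $E=\{\theta:f(\theta)\le6\lambda\}$. Divide $[-K,K]$ into $\lceil2KL\rceil$ cells of length at most $1/L$.

Suppose $\theta,\theta'\in E$ lie in one cell. We use the inequalities $1-\cos x\ge x^2/3$ for $|x|\le2$ and $1-\cos(x-y)\le2(1-\cos x)+2(1-\cos y)$. They give

$$\tfrac13v(\theta-\theta')^2\le f(\theta-\theta')\le2f(\theta)+2f(\theta')\le24\lambda .$$

So $\sqrt v\,|\theta-\theta'|\le9\sqrt\lambda$, and therefore $\rho|\theta-\theta'|\le27\lambda+5\lambda=32\lambda$.

For each cell we can thus choose an integer $u$, with $|u|\le KH+1$, such that the part of $E$ in that cell lies in

$$I_u=\big[u/\rho,\ (u+33\lambda)/\rho\big].$$

By (5), $\|\phi_h(\theta)\|_1\le e^{-\lambda}$ at all points of $[-K,K]$ outside these intervals.

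**Step 5: one scalar per frequency.** Fix any real $\theta$. Define $A_i:L^2(q_{i-1})\to L^2(q_i)$ by

$$(A_ig)(y)=\sum_xq_{i-1}(x)\,\widehat Q_i(\theta\mid x,w_i,y)\,g(x).$$

Put $g_i=A_i\cdots A_1\mathbf 1$. By Step 1, $g_i(y)=\mathbb E[e^{\mathrm i\theta G_i}\mid X_i=y]$. In particular $|g_i|\le1$ and $\phi_h(\theta)=q_jg_j$.

The kernel of $A_i$ has modulus at most 1, so its Hilbert–Schmidt norm is at most 1. Its two largest singular values satisfy $s_1^2+s_2^2\le1$, and hence $s_1s_2\le1/2$. The quantity $s_1s_2$ is submultiplicative, because it is the norm of the second exterior power. For $P=A_j\cdots A_{j-r+1}$ we obtain

$$s_2(P)\le\sqrt{s_1(P)s_2(P)}\le2^{-r/2}\le e^{-\lambda}.$$

For fixed $j$, the operator $P$ and its two spaces depend only on $\theta$ and the last $r+1$ words. Choose a top left singular unit vector $e_\theta$ as a function of these data, and put $c_h(\theta)=\langle g_j,e_\theta\rangle_{L^2(q_j)}$. Then $|c_h(\theta)|\le1$.

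Since $g_j=Pg_{j-r}$, we have $\|g_j-c_h(\theta)e_\theta\|_{L^2(q_j)}\le e^{-\lambda}$. By Cauchy–Schwarz,

$$\|\phi_h(\theta)-c_h(\theta)\,q_je_\theta\|_1\le e^{-\lambda},\qquad\|q_je_\theta\|_1\le1 .\tag{7}$$

**Step 6: the classes.** Put $d=64\lambda$ and tile $\mathbb C$ by squares of side $e^{-\lambda}$. Label $h$ by:

- its last $r+1$ words;
- $\mu$, $\rho$ and the integer $u$ of each cell;
- the square containing $c_h(\theta)$, for each of the $d$ Chebyshev nodes $\theta$ of each $I_u$.

The number of labels is at most

$$(|\mathcal A||\mathcal O|)^{L(r+1)}\,(H+1)^2\,\Big[(2KH+3)(2e^\lambda+2)^{2d}\Big]^{\lceil2KL\rceil},$$

which is within the stated bound.

Let $h,h'$ have the same label, and put $\Delta(\theta)=e^{-\mathrm i\theta\mu}\big(\phi_h(\theta)-\phi_{h'}(\theta)\big)$. At points of $[-K,K]$ outside the intervals, $\|\Delta\|_1\le2e^{-\lambda}$. At the nodes, (7) gives $\|\Delta\|_1\le4e^{-\lambda}$.

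Define $\bar\Delta$ like $\Delta$, with both expectations restricted to $|G-\mu|\le\rho$. By (6), $\|\Delta-\bar\Delta\|_1\le8e^{-\lambda}$ everywhere. The $d$th derivative satisfies $\|\bar\Delta^{(d)}\|_1\le2\rho^d$.

The Lebesgue constant of $d$ Chebyshev nodes is at most $1+\frac2\pi\log d\le d$ (Trefethen, 2013). With the Lagrange remainder, every smooth real function $F$ on an interval $I$ satisfies

$$\sup_I|F|\le d\max_{\rm nodes}|F|+\frac{2(|I|/4)^d}{d!}\sup_I|F^{(d)}| .$$

Apply this to $F=\mathrm{Re}\langle\zeta,\bar\Delta\rangle$ for every $\zeta\in\mathbb C^{\mathcal S}$ with $\|\zeta\|_\infty\le1$. On each $I_u$ we get

$$\|\Delta\|_1\le8e^{-\lambda}+12d\,e^{-\lambda}+4\Big(\frac{33e\lambda}{4d}\Big)^d\le800\lambda e^{-\lambda}\le\delta ,$$

where we used $33e/256<1/e$. ∎

### A.4 Proof of Theorem 3

Notation is local to this proof. Fix a 3-CNF formula with $N$ variables and $C=O(N^3)$ clauses. Adding unused variables if needed, write $N=mr\beta$. An assignment is then an array $x=(x_{j,i})$ of $\beta$-bit integers, with $1\le j\le m$ and $0\le i<r$.

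A *code* consists of laws $p_{j,i,a}$ on $\{0,\dots,B\}$ and functions $U_{j,i,a}:\{0,\dots,J\}\to[-\Gamma,\Gamma]$, for $0\le a<2^\beta$. Here $J=mB$ and $\Gamma\ge1$ is an integer. Let $P_x$ be the convolution over $j$ of the mixtures $\frac1r\sum_ip_{j,i,x_{j,i}}$. We require two properties.

- **(C1)** The first two moments of $P_x$ do not depend on $x$.
- **(C2)** $\big|\mathbb E_{P_x}U_{j,i,a}-(x_{j,i}-a)^2\big|\le1/(4C)$ for all $x,j,i,a$.

We identify laws with their generating polynomials. We write $[z^e]F$ for a coefficient of $F$, and $\|F\|$ for the sum of the absolute values of its coefficients. This norm is submultiplicative.

**Step 1: a dense code.** Let $m=r=\beta$, $\ell=8r$ and $B=2\ell$. Define

$$g(z)=\frac34+\frac1{4\ell}\sum_{e=0}^{\ell-1}z^e,\qquad f_j(y)=\frac{j+my}{j+m},\qquad v_{i,a}(z)=(a+a^2z^4)\,z^{8i}(1-z)^3 .$$

Let $\nu=16r4^\beta$ and $\xi=2^{-c\beta}$, for a large integer constant $c$. Put

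$$p_{j,i,a}(z)=g(z)f_j(z^\ell)+r\xi\,v_{i,a}(z).$$

The perturbation has degree below $\ell$, has norm at most $\xi\nu$, and vanishes at $z=1$. The first term has coefficients at least $1/(8\ell m)$ in those degrees. So $p_{j,i,a}$ is a probability law.

Set $v_j=\sum_iv_{i,x_{j,i}}$. Then $\|v_j\|\le\nu$, $[z^{8i}]v_j=x_{j,i}$ and $[z^{8i+4}]v_j=x_{j,i}^2$. With $P^0=g^m\prod_jf_j(z^\ell)$, expanding the product gives

$$P_x=\prod_j\big(gf_j(z^\ell)+\xi v_j\big)=P^0+\xi g^{m-1}\sum_jv_j\prod_{l\ne j}f_l(z^\ell)+R,\qquad\|R\|\le(m\xi\nu)^2 .\tag{8}$$

Since $(1-z)^3$ divides $P_x-P^0$, (C1) holds.

For $0\le e<\ell$, define the linear functional

$$\mathcal D_{j,e}(F)=\frac1{\xi d_j}\sum_{t=0}^{m-1}\Big(-\frac jm\Big)^t\,[z^{t\ell+e}]\big(g^{1-m}F\big),\qquad d_j=\prod_{l\ne j}f_l(-j/m).$$

On the middle term of (8), this functional cancels $g^{m-1}$, selects the exponents congruent to $e$ modulo $\ell$, and substitutes $-j/m$ for $z^\ell$. As $f_j(-j/m)=0$, only the $j$th summand survives. The value is $[z^e]v_j$.

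A geometric series gives $\|1/g\|\le2$. Also

$$|d_j|\ge\frac{(j-1)!\,(m-j)!}{(2m)^{m-1}}\ge\frac{(m-1)!}{(4m)^{m-1}}\ge11^{-m}.$$

Hence $|\mathcal D_{j,e}(F)|\le22^m\|F\|/\xi$, and

$$\big|\mathcal D_{j,e}(P_x-P^0)-[z^e]v_j\big|\le22^mm^2\nu^2\xi .$$

Define

$$U_{j,i,a}(y)=(\mathcal D_{j,8i+4}-2a\,\mathcal D_{j,8i})(z^y-P^0)+a^2 .$$

The error in (C2) is at most $2^{\beta+1}22^mm^2\nu^2\xi$, which is below $1/(4C)$ for large $c$. We may take $\Gamma=2^{O(\beta)}$.

**Step 2: a sparse code.** Let $m=N$, $r=\beta=1$, $B=4N+3$ and $\xi=1/(64m^2C)$. We drop the index $i$. Put

$$p_{j,a}(z)=1-\xi+\frac\xi8\,z^{4j}\big((1+z)^3+(2a-1)(1-z)^3\big).$$

These are probability laws. The two choices of $a$ agree modulo $(1-z)^3$, which gives (C1).

We have $\|p_{j,a}-1\|\le2\xi$. So $P_x$ is within $(2m\xi)^2$ in norm of $1+\sum_j(p_{j,x_j}-1)$, whose coefficient of $z^{4j}$ is $\xi x_j/4$. Therefore

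$$U_{j,a}(y)=(1-2a)\frac4\xi\mathbf 1\{y=4j\}+a$$

satisfies (C2), with error at most $16m^2\xi=1/(4C)$. Here $\Gamma$ is polynomial in $N$.

**Step 3: tests as shortfalls.** Put $\kappa=1/(4\Gamma(J+2))$. For a test function $U$, extended by zero beyond $J$, define a random variable $V\in\{0,\dots,J+1\}$ by

$$\mathbb P(V=t)=\frac1{J+2}+\kappa\big(U(t-1)-2U(t)+U(t+1)\big)\qquad(1\le t\le J+1),$$

$$\mathbb P(V=0)=\frac1{J+2}-\kappa\big(U(0)-U(1)\big).$$

These numbers are nonnegative and sum to one. For $0\le y\le J$, summation by parts gives

$$\mathbb E(V-y)_+=q(y)+\kappa U(y),\qquad q(y)=\frac{(J+1-y)(J+2-y)}{2(J+2)} .\tag{9}$$

By (C1), $\mathbb E_{P_x}q$ does not depend on $x$.

It suffices to prove hardness of minimizing $\mathbb E(t^*-G)_+$ for a given $t^*$. Indeed, add a visible initial coin that with probability $\frac12$ leads to the deterministic return $t^*$. Then $t^*$ is a median under every policy. By (1), the new $\mathrm{CVaR}_{1/2}$ equals $t^*-\mathbb E(t^*-G)_+$, where $G$ is the return in the original branch.

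**Step 4: an observable POMDP from a code.** We use integer rewards in $\{0,\dots,k\}$ and divide by $k$ at the end. Larger amounts are paid in installments over a fixed number of steps. An action that is illegal in the current phase is read as a fixed legal one.

The state has a public part and a hidden part. The sensor always shows the public part. Independently at each step, it shows the hidden part with probability $\frac12$ and an erasure symbol otherwise. This sensor is $\frac12$-observable. The public part holds the clock, the counters and the results of the guesses below.

Put

$$\Lambda=1+\max\big\{r+\lceil B/k\rceil,\ \lceil\log_2(2m+3)\rceil\big\},\qquad p=2^{-\Lambda-1}.$$

Play proceeds in rounds. Each round ends in a *pass* or a *miss*. A round that follows $j-1$ misses runs as follows.

1. A uniform bit and a uniform slot $I\in\{0,\dots,r-1\}$ are drawn independently. They stay in the hidden part for exactly $\Lambda$ observations.
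2. During this time the agent plays symbols $a_0,\dots,a_{r-1}$. When $a_I$ is played, a hidden amount $y\sim p_{j,I,a_I}$ is drawn. It is paid after the last symbol.
3. After the $\Lambda$th observation, the agent guesses the bit. A correct guess is a pass, and $B-y$ more is paid. A wrong guess is a miss, and the hidden part is cleared at once.

No hidden information is carried from one round to the next. The rounds stop after $m$ misses, or after

$$\bar\tau=\Big\lceil\frac{4Cm\,(J/p+2J+1)}{p\kappa}\Big\rceil$$

rounds. Let $\tau$ be the number of rounds and $F$ the number of misses. Let $Y\le J$ be the total paid in missed rounds. The return so far is $B(\tau-F)+Y$.

Next a uniformly random clause is shown. The agent names a triple $(j,i,a)$ such that setting $x_{j,i}=a$ makes a literal of that clause true. The variable $V$ of Step 3 is drawn for $U_{j,i,a}$.

Let $t^*=B\bar\tau+J+1$. With probability $\frac12$, the nonnegative amount $t^*-B(\tau-F)-V$ is paid. Otherwise nothing more is paid. Thus

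$$2\,\mathbb E(t^*-G)_+=t^*-B\,\mathbb E(\tau-F)+\mathbb EW,\qquad W=(V-Y)_+-Y .\tag{10}$$

The state stores neither the assignment nor $Y$. The POMDP and its horizon have size polynomial in $2^\Lambda$, $2^\beta$, $B$, $\Gamma$, $C$ and the length of the code. They can be constructed in time polynomial in these quantities.

**Step 5: the gap.** Call a round *blind* if all $\Lambda$ observations are erased. Let $D$ count the misses in rounds that are not blind. Under any policy, each round that is played is a blind miss with conditional probability $p$. Hence $\mathbb EF=p\,\mathbb E\tau+\mathbb ED$.

Let $c_0=\mathbb E_{P_x}[q(Y)-Y]$, which does not depend on $x$. Put $c_1=t^*-Bm(1/p-1)+c_0$. Both constants are computable from the code. Equation (10) becomes

$$2\,\mathbb E(t^*-G)_+-c_1=\mathbb EZ,\qquad Z=B(1/p-1)(m-F)+\frac BpD+W-c_0 .$$

Both $W$ and $c_0$ lie in $[-J,J+1]$. Let $\mathcal E=\{F=m,\ D=0\}$. This event is determined by what the agent has seen when the rounds end. Outside $\mathcal E$, the bound $1/p\ge2m+3$ gives

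$$Z\ge B(2m+2)-(2J+1)\ge1 .$$

On $\mathcal E$, let $x$ be the array of symbols played in the $m$ missed rounds. In each of these rounds, no observation depends on the slot or the amount. The miss depends only on the independent bit and the guess, and the hidden part is then cleared.

So, given all actions and observations up to the agent's answer, the $m$ amounts are independent and have the mixture laws of the code. That is, $Y\sim P_x$. By (9), the conditional expectation of $Z$ is $\kappa\,\mathbb E_{P_x}U_{j,i,a}$.

Suppose the formula is unsatisfiable. On $\mathcal E$, the array $x$ is fixed before the clause is drawn. With probability at least $1/C$ it violates that clause, and then every legal answer has $a\ne x_{j,i}$. By (C2) and the bound outside $\mathcal E$, every policy has

$$\mathbb EZ\ge\frac{3\kappa}{4C}.$$

Suppose instead that $x$ satisfies the formula. Let the agent play row $j$ of $x$ after $j-1$ misses, guess correctly whenever it has seen the bit, and answer according to $x$. Then $D=0$. Without the cap, $m$ misses would take $m/p$ rounds in expectation. Markov's inequality gives $\mathbb P(F<m)\le m/(p\bar\tau)$, so

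$$\mathbb EZ\le\frac\kappa{4C}+\frac m{p\bar\tau}\Big(\frac Jp+2J+1\Big)\le\frac\kappa{2C}.$$

After dividing the rewards by $k$, the optimal CVaRs in the two cases are separated by a known gap of length $\kappa/(8Ck)$. Accuracy $\varepsilon=\kappa/(20Ck)$ therefore decides satisfiability.

**Part (a).** Use the dense code with $k=1$. Then $\Lambda=O(\beta)$ and $n=2^{O(\beta)}$, while $N=\beta^3$. An $n^{o(\log^2n)}$ algorithm would decide 3-SAT in time $2^{o(N)}$.

**Part (b).** Use the sparse code with $k=B=4N+3$. Then $\Lambda=O(\log N)$ and $n$ is polynomial in $N$. Both claims follow.

**Part (c).** Use the sparse code, without rounds or guesses. For $j=1,\dots,m$, the agent chooses a bit $x_j$, which stays in the public part for the next $B$ steps. During these steps the reward equals the single hidden bit.

Let $y\sim p_{j,x_j}$. The hidden bit starts at 1 with probability $\mathbb P(y\ge1)$. If it equals 1 at the $t$th step, it remains 1 with probability $\mathbb P(y\ge t+1\mid y\ge t)$. Once it is 0, it stays 0 for the rest of the block. The block therefore pays an amount with law $p_{j,x_j}$, and the total is $Y\sim P_x$.

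Now run the clause test in public, and always pay $t^*-V$, with $t^*=J+1$. The shortfall is $(V-Y)_+$. By (9) and (C2), the minimum of $\mathbb E(t^*-G)_+-\mathbb E_{P_x}q$ is at most $\kappa/(4C)$ if the formula is satisfiable. It is at least $3\kappa/(4C)$ otherwise. The construction has polynomial size. ∎
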